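# Online Cloud Auctions with Repeat Customers: Truthful Welfare and Profit Maximization under Demand Quotas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online VM auctions are usually proved truthful one bid at a time, although a cloud customer bids many times and her early bids move her later prices. We show that this matters even for arbitrarily small customers: under the standard exponential pricing rule, one dummy bid can remove nearly all of a customer's bill. We then design an online auction in which, for any fixed bids of the others, no customer gains by any joint manipulation of her own bids. Bids arrive in an obliviously adversarial order and are answered immediately. We assume that customers have fixed identities, that each job has one value and cannot be booked before it arises, and that each customer's demand in each time slot obeys a quota.

For server costs $hy^{1+\beta}$ without capacities, the competitive ratio in expected welfare is arbitrarily close to $(1+\beta)^{1+1/\beta}$. For $\beta\ge1$, this is the optimal ratio of online algorithms that ignore incentives. The additive loss is of the order of the cost of polylogarithmically many quotas per resource, server and slot. With bounded values and capacities of polylogarithmically many quotas, we obtain logarithmic ratios with a similar additive loss. A variant is competitive in profit for superlinear or zero costs. Finally, we prove that without a quota, truthfulness makes the competitive ratio exponentially worse.

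**Keywords:** Cloud Computing; Online Algorithms; Truthful Mechanisms; Long-Lived Bidders; Pricing

## 1. INTRODUCTION

An Infrastructure-as-a-Service cloud sells virtual machines (VMs) to customers who keep coming back. Zhang, Huang, Wu, Li and Lau [1] model this market as an online auction. Users bid for customized VMs over future time windows, and the provider places them on heterogeneous servers with convex operating costs. In their auctions, the price of a resource rises with the amount already booked. A bid cannot affect its own price, so a user who submits one bid should tell the truth.

The model of [1] also lets a user request several VMs, and then this argument fails. Her first bid changes the booked load, the load changes which other bids win, and these determine the price of her next bid. One might hope that a small customer has a small effect. We show that her effect can double from each time slot to the next.

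The obvious repair is to price each customer in a simulated market that excludes her. It fails too, because those prices may stop the customers inside the simulation and admit everyone outside it (Sec. 6). Making prices insensitive to each customer through differential privacy meets a different obstacle. Near-optimal private packing needs capacities of order the square root of the number of constraints [13], and a cloud has one constraint per resource, server and time slot.

This work asks whether the guarantees of online pricing survive when the strategic agent is the customer, with her whole stream of bids. For customers under a quota, we show that they do.

**Our Contributions.**

First, we give a transformation of primal-dual pricing curves into auctions that are exactly truthful for repeat customers (Theorems 1 and 2). It applies to any curves that satisfy the integrated allocation-payment inequality of [1] and have bounded elasticity. The competitive ratio $\alpha$ is preserved, up to a $1-O(\varepsilon)$ discount of the values in the benchmark and an additive term. Finite capacities must hold polylogarithmically many quotas, and their top prices must be high enough. The construction replaces the long chain of price reactions by polylogarithmically many sample markets, each of which runs online on a fresh group of customers.

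Second, we apply the transformation to the cost models of [1] (Sec. 5). For uncapacitated power costs, it approaches the ratio that is optimal for non-strategic algorithms. With capacities, it raises the logarithmic ratio of the underlying curves by a doubly logarithmic term. Theorem 3 extends it to profit, for superlinear or zero costs and values in a known range.

Third, we show why a new design and a quota are both needed (Sec. 6). The standard exponential rule is not even approximately truthful for small customers. If one customer may request $Q$ times the capacity at unit values in $[1,U]$, every truthful auction has ratio at least $\frac12\min\{Q,U\}$. Without incentive constraints, the ratio for small jobs is $1+\ln U$.

**Organization.** Sec. 2 reviews related work and Sec. 3 gives the model. Sec. 4 presents the auctions, and Sec. 5 specializes them to server cost functions. Sec. 6 contains the negative results, and Sec. 7 concludes.

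## 2. RELATED WORK

Prices that rise with utilization go back to Awerbuch *et al.* [2], and to Bartal *et al.* [3] for auctions. Blum *et al.* [4] add production costs. Huang and Kim [5] characterize the optimal ratio for separable convex costs. In particular, for cost $hy^{1+\beta}$ with $\beta\ge1$, no online algorithm beats $(1+\beta)^{1+1/\beta}$, even with infinitesimal bids and an additive constant. Zhang *et al.* [1] treat reservations on heterogeneous servers, Tan *et al.* [6] combine costs with capacities, and Sun *et al.* [7] study the dependence on job durations. Awerbuch *et al.* [8] convert online algorithms into profit-competitive auctions. The posted-price auctions in this line are proved truthful for a bidder who appears once.

Long-lived bidders have mainly been studied under stochastic assumptions. The dynamic pivot mechanism [12] needs a prior. Kanoria and Nazerzadeh [11] learn a bidder's reserve price from the other bidders, and Yin *et al.* [10] consider identically distributed agents. The closest work is that of Dai *et al.* [9], who also observe that long-lived agents manipulate primal-dual prices. They obtain $\tilde O(\sqrt T)$ regret in a near-truthful Bayesian equilibrium, for i.i.d. values, public consumptions and agents who discount the future. Our result is incomparable. It needs a quota, but it allows adversarial values, private demands and patient customers, and its truthfulness is exact. We know of no earlier auction with these properties in the model of [1].

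We borrow several ideas. Pricing one random half of the bidders from the other is due to Goldberg *et al.* [14]. Assadi and Singla [15] learn prices from successive fresh groups in an offline auction. Slow multiplicative growth of allocations comes from parallel algorithms for positive linear programs [16][17]. Our price updates are a form of smooth fictitious play [18], analyzed by a be-the-leader argument [19]. Roughgarden [20] showed that welfare bounds can hold for learning dynamics that do not converge. The additional difficulty here is that every round must run online, while the resulting allocation must remain implementable by posted prices.

## 3. PROBLEM MODEL

### 3.1 Cloud System and the Auction

There are $R$ resource types, $S$ servers and $T$ time slots. An *item* is a triple $j=(r,s,t)$, with capacity $C_j\in(0,\infty]$. Its cost $f_j$ is continuous, convex and nondecreasing up to $C_j$, is infinite beyond $C_j$, and has $f_j(0)=0$.

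A job $b$ has an arrival time, a demand profile $d_b=(d_{br}(t))_{r,t}\ge0$ and a value $v_b>0$. Placing it on server $s$ adds the load vector $a_{bs}$, which equals $d_{br}(t)$ on item $(r,s,t)$ and is zero on other servers. A *bid* is a reported job. On receiving a bid, the provider must either reject it, or accept it and fix its server and payment. There are at most $N$ jobs, and their sequence is fixed before the auction draws its random coins.

Each job belongs to a *customer*, whose identity the provider sees. Customers may own any number of jobs, interleaved arbitrarily. Each customer has a *quota* per resource and slot, which we use as the unit of that resource:

$$\sum_{b\text{ of customer }i}d_{br}(t)\le1\qquad\text{for all }i,r,t.\tag{1}$$

True jobs satisfy (1). The provider ignores any bid that would violate it.

### 3.2 Mechanism Design Goals

A customer may submit any sequence of bids. She may misreport values and profiles, delay or omit jobs, and add duplicate or dummy bids. She then matches her jobs to distinct VMs that she has won. Job $b$ can use a VM whose profile is at least $d_b$ and which was requested no earlier than the arrival of $b$. The latter restriction is also made in [1]. Her utility is the value of the matched jobs minus all her payments.

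**DEFINITION 1.** *An auction is* truthful for repeat customers *if, for every outcome of its coins and every fixed sequence of the other customers' bids, a customer maximizes her utility by reporting each job truthfully on arrival.*

Welfare is accepted value minus server cost, and profit is payment minus server cost. For a load vector $y$, write $f(y)=\sum_jf_j(y_j)$, and likewise for other item-wise functions. Our benchmark is the fractional offline optimum with values multiplied by $\lambda\in(0,1]$:

$$OPT(\lambda)=\max\Big\{\lambda\sum_{b,s}v_bx_{bs}-f\Big(\sum_{b,s}x_{bs}a_{bs}\Big):\ x\ge0,\ \sum_sx_{bs}\le1\ \ \forall b\Big\}.$$

$OPT=OPT(1)$ bounds the welfare of every allocation, and hence the profit of every individually rational auction. Let $f_j^*(p)=\sup_{y\ge0}\{py-f_j(y)\}$.

**DEFINITION 2.** *Let $\varphi_j:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\Phi_j(y)=\int_0^y\varphi_j$. These pricing curves are* $(\alpha,\kappa,D)$-admissible, *where $\alpha,\kappa\ge1$ and $D=\sum_jD_j$ with $D_j\ge0$, if*

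$$\Phi_j(y)-f_j(y)\ge\frac{f_j^*(\varphi_j(y))-D_j}{\alpha}\qquad\text{for }0\le y\le C_j,\tag{2}$$

$$\varphi_j(\mu y)\le\mu^\kappa\varphi_j(y)\qquad\text{for }\mu\ge1,\ y\ge0.\tag{3}$$

Inequality (2) is the integrated Allocation-Payment Relationship of [1]; see also [4][5]. Inequality (3) bounds the elasticity. Integrating it gives

$$y\varphi_j(y)\le(\kappa+1)\Phi_j(y),\qquad\Phi_j(\mu y)\le\mu^{\kappa+1}\Phi_j(y)\quad(\mu\ge1).\tag{4}$$

## 4. ONLINE AUCTIONS FOR REPEAT CUSTOMERS

### 4.1 Online Auction for Social Welfare Maximization

#### 4.1.1 Auction Design

Fix admissible curves and $\varepsilon\in(0,1/10]$. The provider knows a number $M\ge1000$ that bounds $N$, $RST$, $\kappa$, $1/\varepsilon$, every value $v_b$, and $\sum_jf_j(\min\{C_j,2N\})$. Set

$$\theta=\frac\varepsilon\kappa,\qquad q=1+\frac{20\ln M}{\varepsilon},\qquad\eta=\frac{\varepsilon\theta}{2q},$$

$$K_0=\Big\lceil\frac{5\ln M}{\eta}\Big\rceil,\qquad K=K_0\lceil1/\varepsilon\rceil,\qquad\Delta=\frac{2000K\ln M}{\theta^2}.$$

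Thus $K=O(\kappa\varepsilon^{-4}\ln^2M)$ and $\Delta=O(\kappa^3\varepsilon^{-6}\ln^3M)$.

**Sample Markets.** Each customer independently joins one of $2K$ groups $A_1,\dots,A_K,B_1,\dots,B_K$, uniformly at random. Side $A=\bigcup_\ell A_\ell$ sets the prices of side $B=\bigcup_\ell B_\ell$, and conversely. We describe the first direction. A symmetric copy runs alongside it.

For each *round* $\ell\in[K]$, we keep a table $Y^\ell$ of virtual loads, initially $\Delta$ on every item. Only bids of $A_\ell$ change this table. All $K$ tables evolve concurrently as bids arrive. Let $Y_j^\ell(b)$ be the entry just before bid $b$. The corresponding price is

$$p_j^\ell(b)=e^{12\varepsilon}\varphi_j\big(Y_j^\ell(b)\big).\tag{5}$$

**VM Allocation.** Consider a bid $b$ of value $v$. Its cost on server $s$ in round $\ell$ is $c_s^\ell=\langle p^\ell(b),a_{bs}\rangle$. We average these costs over earlier rounds and take a soft minimum over the servers:

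$$P_s^1=2M,\qquad P_s^{\ell+1}=(1-\eta)P_s^\ell+\eta c_s^\ell,\qquad\pi^\ell=\Big(\sum_s(P_s^\ell)^{-q}\Big)^{-1/q}.\tag{6}$$

The bid's *virtual allocation* $x^\ell$ is defined by

$$Z^\ell=1+(v/\pi^\ell)^q,\qquad W^\ell=\max\{Z^\ell,e^{-\theta}W^{\ell-1}\},\qquad x_s^\ell=\frac{(v/P_s^\ell)^q}{W^\ell},\tag{7}$$

with $W^1=Z^1$. Note that $x^\ell$ depends only on the tables of rounds before $\ell$.

Normalizing by $Z^\ell$ would let demand rush onto a server whenever its alternatives became expensive. The lagged normalizer $W^\ell$ prevents this. It limits the growth of demand, so the price in one round is high enough for the load of the next.

**Payment Design.** The lagged rule need not be monotone in the bid, so it cannot decide admission. Instead, each customer $i$ draws, once and independently, a uniform round $\rho_i\in[K]$ and a multiplier $\xi_i>0$ with $\Pr[\xi_i\le u]=u^q/(1+u^q)$. Her *quote* for a bid is $\xi_i\pi^{\rho_i}$. Given $\rho_i=\ell$, the bid meets its quote with probability

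$$z^\ell=\frac{v^q}{v^q+(\pi^\ell)^q}=1-\frac1{Z^\ell}.$$

The virtual allocation decides only the server, to which the customer is indifferent. Lemma 1 shows that the two rules nearly agree on average over the rounds.

**Auction Mechanism.** Alg. 1 gives the auction RC. The coins for placing a customer's bids come from her own independent stream.

**Algorithm 1: Online Auction RC (side $A$ prices side $B$)**

Upon a bid $b$ of customer $i$:

1. Compute $\pi^\ell$ and $x^\ell$ for all $\ell\in[K]$ by (5)–(7).
2. If $i\in A_\ell$, add $2Ke^{4\varepsilon}\sum_sx_s^\ell a_{bs}$ to $Y^\ell$.
3. If $i\in B$ and $v_b<\xi_i\pi^{\rho_i}$, reject $b$.
4. If $i\in B$ and $v_b\ge\xi_i\pi^{\rho_i}$, accept $b$ *tentatively* on a server $s$ drawn with probability proportional to $\sum_\ell x_s^\ell$.
5. *Confirm* a tentatively accepted bid at once, and charge $\xi_i\pi^{\rho_i}$, if the tentative load of the customers in $B\setminus\{i\}$ is at most $C_j/2-1$ on every item $j$. Otherwise reject it. Tentative loads count all tentatively accepted bids, confirmed or not.

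#### 4.1.2 Analysis

**(i) Truthfulness, Individual Rationality, and Polynomial Time**

**THEOREM 1.** *RC is truthful for repeat customers, gives every truthful customer nonnegative utility, and never exceeds a capacity. It uses $O(KRST)$ arithmetic operations and function evaluations per bid.*

The proof is in Appendix A.

**(ii) Competitiveness in Social Welfare**

We require the following *headroom condition* of every item with $C_j<\infty$:

$$C_j\ge2\Delta,\qquad\text{and}\qquad v_b\le\tfrac\eta2\,\varphi_j(C_j)\,a_{bsj}\ \text{ whenever }a_{bsj}>0.\tag{8}$$

**THEOREM 2.** *Suppose the curves are $(\alpha,\kappa,D)$-admissible and (1) and (8) hold. Under truthful bidding, the expected welfare of RC is at least*

$$\frac{OPT(e^{-17\varepsilon})-D}{\alpha}-2\sum_j\Phi_j(\Delta)-1.$$

The last term is one monetary unit. Choosing a smaller unit only changes $M$.

We begin with three lemmas about a single bid. They hold for every sequence of nonnegative costs $c^\ell$, so the rounds need not converge. Expectations are over $\rho_i$ and $\xi_i$, and payments and utilities refer to the tentative outcome. A bar denotes the average over $\ell\in[K]$. The proofs are in Appendix B.

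**LEMMA 1.** *We have $x_s^1\le2^{-q}$ and $x_s^{\ell+1}\le e^{2\theta}x_s^\ell$. Moreover, $\sum_s\bar x_s\ge(1-\varepsilon)\bar z-M^{-3}$.*

**LEMMA 2.** *The expected payment is at least $e^{-2\varepsilon}\frac1K\sum_{\ell=2}^K\langle x^\ell,c^{\ell-1}\rangle-M^{-3}$.*

**LEMMA 3.** *For every server $s$, the expected utility is at least $(1-\varepsilon)v-e^\varepsilon\bar c_s-M^{-3}$.*

Next we compare each table with the virtual load of side $B$. Define

$$w_j^\ell(b)=\Delta+2e^{4\varepsilon}\sum_{b'\in B\text{ before }b}\ \sum_sx_{b's}^\ell a_{b'sj},$$

and let $w_j^\ell$ be its value after the last bid. Put $\lambda=e^{-17\varepsilon}$ and fix an optimal solution $x^*$ of $OPT(\lambda)$. Let $y^*$ be its load, and let $y^*(B)$ be the part due to side $B$.

**LEMMA 4.** *With probability at least $1-M^{-12}$ over the grouping, for all $\ell$, $j$ and $b$,*

$$e^{-\theta}\le\frac{Y_j^\ell(b)}{w_j^\ell(b)}\le e^\theta,\qquad2y_j^*(B)\le(1+\theta)y_j^*+\theta\Delta.\tag{9}$$

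PROOF. We use the following Chernoff bound. If $X$ is a sum of independent variables in $[0,h]$, $m\ge\mathbb EX$ and $0<\delta\le1$, then

$$\Pr\big[|X-\mathbb EX|>\delta m\big]\le2e^{-\delta^2m/(3h)}.\tag{10}$$

Condition on the sets $A_1,\dots,A_{\ell-1}$. This fixes $x^\ell$ for every bid. The remaining customers join the remaining groups independently and uniformly, so each is $K$ times as likely to join $B$ as $A_\ell$.

Hence $Y_j^\ell(b)$ and $w_j^\ell(b)$ have the same conditional mean $m\ge\Delta$. By (1), each equals $\Delta$ plus a sum of independent terms in $[0,3K]$, one per customer. By (10), each lies within $(1\pm\theta/3)m$ except with probability $2e^{-\theta^2\Delta/(81K)}\le2M^{-24}$. Since $(1+\theta/3)/(1-\theta/3)\le e^\theta$, this gives the first claim.

The second claim is (10) with $h=2$, $m=y_j^*+\Delta$ and $\delta=\theta$. As $K\le M^7$, a union bound over at most $3M^9$ events completes the proof. □

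Call a grouping *good* if (9) holds, and fix a good grouping. For $\ell\ge2$, the inequality $\theta\Delta\ge4$, Lemma 1 and (9) give

$$w_j^\ell(b)+4\le e^\theta w_j^\ell(b)\le e^{3\theta}w_j^{\ell-1}(b)\le e^{4\theta}Y_j^{\ell-1}(b).$$

By (3) and (5), the previous round's price therefore covers the present round's load:

$$p_j^{\ell-1}(b)\ge e^{8\varepsilon}\varphi_j\big(w_j^\ell(b)+4\big).\tag{11}$$

**LEMMA 5.** *For a good grouping, $w_j^\ell\le C_j$ for all $\ell$ and $j$. With conditional probability at least $1-M^{-12}$, all tentatively accepted bids of $B$ are confirmed, and their load $y^B$ satisfies $2y^B\le\bar w$.*

PROOF. One bid adds at most $2e^{4\varepsilon}\le3$ to $w_j^\ell$. All allocations with $x_{bs}^\ell\le2^{-q}$ together add at most $1$. In particular, $w_j^1\le\Delta+1\le C_j$.

Let $\ell\ge2$ and $C_j<\infty$. Call a bid of $B$ with $a_{bsj}>0$ *open* if $p_j^{\ell-1}(b)<\varphi_j(C_j)$. If such a bid is not open, (6) and (8) give $P_s^\ell\ge\eta\varphi_j(C_j)a_{bsj}\ge2v_b$, so $x_{bs}^\ell\le2^{-q}$. If no bid is open, then $w_j^\ell\le\Delta+1\le C_j$. Otherwise, let $b$ be the last open bid. Then $w_j^\ell\le w_j^\ell(b)+4$, and (11) gives $\varphi_j(w_j^\ell)<\varphi_j(C_j)$. Hence $w_j^\ell<C_j$.

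By Lemma 1, a bid is tentatively placed on $s$ with probability

$$\bar z\,\frac{\bar x_s}{\sum_{s'}\bar x_{s'}}\le e^{2\varepsilon}(\bar x_s+M^{-3}).$$

So the tentative load satisfies $\mathbb E[2y_j^B]\le e^{-2\varepsilon}(\bar w_j-\Delta)+1\le e^{-2\varepsilon}\bar w_j$. Given the grouping, the customers of $B$ contribute independent terms in $[0,2]$ to $2y_j^B$. Apply (10) with $m=e^{-2\varepsilon}\bar w_j$ and $\delta=\theta$. Except with probability $M^{-12}$, every item satisfies

$$2y_j^B+2\le e^{-\varepsilon}\bar w_j+2\le\bar w_j\le C_j.$$

In that event, step 5 confirms every bid. □

Let $\bar\Phi$, $\bar f$ and $\bar F$ be the averages over $\ell$ of $\Phi(w^\ell)$, $f(w^\ell)$ and $f^*(\varphi(w^\ell))$. Write $\Phi_\Delta=\sum_j\Phi_j(\Delta)$. By Lemma 5 and (2),

$$\bar\Phi-\bar f\ge(\bar F-D)/\alpha.\tag{12}$$

Let $\mathit{Rev}$ and $\mathit{Util}$ be the expected total tentative payment and utility of side $B$, given the grouping. Define

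$$X=\lambda\sum_{b\in B}\sum_sv_bx_{bs}^*-\tfrac12f(y^*).$$

Over a random grouping, $\mathbb EX=OPT(\lambda)/2$.

**LEMMA 6.** *For a good grouping,*

$$\mathit{Rev}\ge(\tfrac12+\varepsilon)\bar\Phi-\Phi_\Delta-M^{-2},\qquad\mathit{Util}\ge X-\tfrac12\bar F-\varepsilon\bar\Phi-M^{-2}.$$

PROOF. A bid of $B$ increases $w_j^\ell$ by $2e^{4\varepsilon}$ times its virtual load, and by at most $3$. Thus (11) gives, for $\ell\ge2$,

$$\sum_{b\in B}\langle x_b^\ell,c_b^{\ell-1}\rangle\ge\frac{e^{8\varepsilon}}{2e^{4\varepsilon}}\sum_j\int_\Delta^{w_j^\ell}\varphi_j=\tfrac12e^{4\varepsilon}\big(\Phi(w^\ell)-\Phi_\Delta\big).$$

For the first round, $w_j^1\le e^\theta\Delta$ and (4) give $\Phi(w^1)\le e^{2\varepsilon}\Phi_\Delta$. By Lemma 2,

$$\mathit{Rev}\ge\tfrac12e^{2\varepsilon}\big(\bar\Phi-e^{2\varepsilon}\Phi_\Delta\big)-M^{-2},$$

which implies the first claim.

Let $\bar\varphi$ be the average of the vectors $\varphi(w^\ell)$. By (3) and (9), $p_j^\ell(b)\le e^{13\varepsilon}\varphi_j(w_j^\ell)$. The expected utility $u_b$ of bid $b$ is nonnegative, so Lemma 3 yields, for every $s$,

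$$u_b\ge e^{-15\varepsilon}u_b\ge\lambda v_b-e^{-\varepsilon}\langle\bar\varphi,a_{bs}\rangle-M^{-3}.$$

Multiply by $x_{bs}^*$, sum over $s$ and $b\in B$, and use (9):

$$\mathit{Util}\ge\lambda\sum_{b\in B}\sum_sv_bx_{bs}^*-\tfrac12\langle\bar\varphi,y^*\rangle-\tfrac12\theta\Delta\sum_j\bar\varphi_j-M^{-2}.$$

The definition of the conjugate gives $\langle\bar\varphi,y^*\rangle\le f(y^*)+\bar F$. Since $\Delta\le w_j^\ell$, (4) gives $\theta\Delta\sum_j\bar\varphi_j\le\theta(\kappa+1)\bar\Phi\le2\varepsilon\bar\Phi$. □

PROOF OF THEOREM 2. Define the welfare of side $B$ as its confirmed value minus $\frac12f(2y^B)$, where $y^B$ is now its confirmed load. Define that of side $A$ likewise. By convexity, the true welfare is at least their sum.

The value of a side is at most $M^2$, and its cost term is at most $M$. For a good grouping, Lemma 5 and Jensen's inequality therefore bound the expected welfare of $B$ from below by $\mathit{Util}+\mathit{Rev}-\frac12\bar f-M^{-2}$. By $\mathit{Util}\ge\mathit{Util}/\alpha$, Lemma 6 and (12), this is at least

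$$\frac{X-\bar F/2}{\alpha}+\frac{\bar\Phi-\bar f}2-\Phi_\Delta-3M^{-2}\ \ge\ \frac{X-D/2}{\alpha}-\Phi_\Delta-3M^{-2}.$$

For any other grouping, the welfare of $B$ is at least $-M$, and the right side is at most $M^2$. By Lemma 4, these groupings cost at most $2M^{-10}$ in expectation. Taking expectations and adding the symmetric bound for side $A$ proves the theorem. □

### 4.2 Online Auction for Profit Maximization

#### 4.2.1 Auction Design

Suppose the provider knows a nondecreasing function $L$ of the demand profile and a number $\chi\ge1$ with $L(d_b)\le v_b\le\chi L(d_b)$ for every job. Suppose also that $f_j\le(1-\gamma)\Phi_j$ up to capacity, for some $\gamma\in(0,1]$.

Following [8][1], the auction RCP adds a random reserve. With probability $1-\gamma/2$, it runs RC. Otherwise it draws $k$ uniformly from $\{0,\dots,\lfloor\log_2\chi\rfloor\}$ and runs RC with one change. A bid is confirmed only if also $v_b\ge2^kL(d_b)$, and it pays the larger of this reserve and its quote.

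#### 4.2.2 Analysis

**THEOREM 3.** *RCP has the properties in Theorem 1. Under the assumptions of Theorem 2 and Sec. 4.2.1, its expected profit is at least*

$$\frac{OPT(e^{-17\varepsilon})-D}{\alpha'}-2\sum_j\Phi_j(\Delta)-1,\qquad\alpha'=\max\Big\{2\alpha,\ \frac{4(1+\log_2\chi)}{\gamma}\Big\}.$$

PROOF. The reserve is monotone in the profile and does not depend on past bids, so Appendix A applies unchanged.

Fix a good grouping. In reserve mode, the reserve of a bid lies in $(v_b/2,v_b]$ with probability at least $1/(1+\log_2\chi)$, independently of its tentative outcome. The tentatively accepted value has expectation at least $\mathit{Util}$, and removing bids does not increase costs. By Lemma 5, the expected payment of side $B$ minus its cost term is at least

$$(1-\gamma/2)\mathit{Rev}+\mathit{Util}/\alpha'-\tfrac12\bar f-M^{-2}.$$

Apply Lemma 6. The terms in $\varepsilon\bar\Phi$ have a nonnegative sum, because $1-\gamma/2\ge1/2\ge1/\alpha'$. From $\bar f\le(1-\gamma)\bar\Phi$ and (12),

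$$(1-\gamma/2)\bar\Phi-\bar f\ge\tfrac12(\bar\Phi-\bar f)\ge\tfrac{\alpha}{\alpha'}(\bar\Phi-\bar f)\ge(\bar F-D)/\alpha'.$$

Side $B$ therefore contributes at least $(X-D/2)/\alpha'-\Phi_\Delta-3M^{-2}$. We conclude as in Theorem 2. □

## 5. APPLICATION TO SERVER COST MODELS

Let $f_j(y)=h_jy^{1+\beta_j}$ up to capacity, as in [1]. If all $\beta_j\ge\beta>0$, scaling an optimal solution by $\lambda^{1/\beta}$ shows that

$$OPT(\lambda)\ge\lambda^{1+1/\beta}\,OPT.\tag{13}$$

For zero costs, $OPT(\lambda)=\lambda\,OPT$. For positive linear costs, our guarantee remains in terms of $OPT(\lambda)$.

### 5.1 Superlinear Costs without Capacities

**COROLLARY 1.** *Let $f_j(y)=h_jy^{1+\beta}$ with $h_j,\beta>0$ and $C_j=\infty$. Under quota (1), there is an auction that is truthful for repeat customers and has expected welfare at least*

$$\frac{e^{-17\varepsilon(1+1/\beta)}}{(1+\beta)^{1+1/\beta}}\,OPT-2(1+\beta)\sum_jf_j(\Delta)-1,$$

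*where $\Delta=O\big((1+\beta)^3\varepsilon^{-6}\ln^3M\big)$.*

PROOF. Take $\varphi_j=(1+\beta)f_j'$, as in [5]. Then $\Phi_j-f_j=\beta f_j$ and $f_j^*(\varphi_j(y))=(1+\beta)^{1+1/\beta}\beta f_j(y)$. The curves are admissible with $\alpha=(1+\beta)^{1+1/\beta}$, $\kappa=\max\{1,\beta\}$ and $D=0$. Apply Theorem 2 and (13). □

Theorem 3 applies to these curves with $\gamma=\beta/(1+\beta)$.

### 5.2 Costs with Capacities

Let all $C_j$ be finite, and suppose $v_b\le Ua_{bsj}$ whenever $a_{bsj}>0$. This $U$ is at least the bound $U_r$ of [1], which divides a value by the demand summed over all slots. Some dependence on durations is unavoidable even without incentive constraints [7]. For superlinear costs, let

$$\alpha_0(U)=\max_j\max\Big\{4(1+\beta_j),\ 2\Big(1+\frac1{\beta_j}\Big)\ln\frac U{f_j'(C_j)}\Big\}.$$

For linear or zero costs, choose a starting markup $p_0>0$ and let $\alpha_0(U)=\max\{1,\ln(U/p_0)\}$.

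**COROLLARY 2.** *Fix $\varepsilon$ and the range of the exponents. In both cases there are admissible curves with*

$$\alpha=\kappa=\alpha_0(U)+O\big(\ln\alpha_0(U)+\ln\ln M\big)$$

*to which Theorem 2 applies whenever all $C_j\ge2\Delta$, where $\Delta=O(\alpha^3\ln^3M)$. For superlinear costs, $D=0$, and Theorem 3 applies with $\gamma=\min_j\beta_j/(1+\beta_j)$. For linear or zero costs, $D=p_0\sum_jC_j$. For zero costs, Theorem 3 applies with $\gamma=1$.*

The proof is in Appendix C.

## 6. LIMITS OF TRUTHFUL PRICING

### 6.1 Manipulation by Small Customers

Consider one server and one resource, with zero cost. The exponential rule prices a slot with load $y$ at $g^y$ per unit, and accepts a bid whose value exceeds its price. This is auction PD$_2$ of [1] with suitable value bounds.

**PROPOSITION 1.** *Let $n$ be odd, $H=2^n$ and $g=H^{1/H}$. There is an instance with $n+1$ slots of capacity $9H$, in which each customer demands at most two units per slot, with the following property. Under the exponential rule, one customer's job of value $H^7$ is priced at $H^7$ if she is truthful. By adding one dummy bid, she obtains it for a total payment of $H^6+1$.*

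PROOF. Number the slots $0,\dots,n$. A *filler* requests one unit of one slot at value $H^8$. A *link* requests one unit of slot $t$ and two units of slot $t+1$, at a value strictly between $g^{8H-1}+2g^{4H}$ and $g^{8H}$. Such a value exists because $1-1/g\ge1/(2H)$. Each filler and link has its own customer.

First, $7H$ fillers arrive for slot $0$. Then, for $t=0,\dots,n-1$, there arrive $2H$ links from $t$ to $t+1$, followed by $5H$ fillers for slot $t+1$. Last comes our customer's job, for one unit of slot $n$.

Suppose slot $t$ has load $7H+\delta_t$ before its links arrive, where $|\delta_t|\le H/2$. A link is accepted exactly when the load of slot $t$ is below $8H$, so $H-\delta_t$ links are accepted. The subsequent fillers are all accepted, and slot $t+1$ reaches load $7H-2\delta_t$. Thus $\delta_{t+1}=-2\delta_t$.

Under truthful bidding, $\delta_0=0$ and the final price is $g^{7H}=H^7$. An initial dummy bid for one unit of slot $0$ costs $1$ and makes $\delta_0=1$. Then $\delta_n=-H$, and the final price is $H^6$. □

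Pricing a customer in a run of this rule that excludes her does not solve the problem. Let each customer $i\ge1$ first request one unit of slot $i$ at a high value. She then requests one unit of both slot $i$ and slot $0$, at a value in $(2,1+g)$. Any run that contains her rejects this second bid, so slot $0$ has price $1$ in every run. Any run that excludes her quotes $2$ for it. Every customer priced in this way is therefore admitted to slot $0$, whatever its capacity.

### 6.2 A Quota Is Necessary

In this subsection we drop (1).

**THEOREM 4.** *Let $C$ and $Q$ be positive integers and $U>1$. Consider one item with capacity $C$ and zero cost, and one customer with $QC$ unit jobs whose values lie in $[1,U]$. Any randomized auction that accepts or rejects on arrival, and in which truthful reporting of values maximizes her expected total utility, has competitive ratio at least $\frac12\min\{Q,U\}$. This holds even if payments are settled at the end.*

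For large $C$, non-strategic algorithms approach ratio $1+\ln U$ [21].

PROOF. Let $u(v)$ be her truthful expected utility at value vector $v$, and let $x_k(v)$ be the probability that job $k$ is accepted. Truthfulness gives $u(v')\ge u(v)+\langle x(v),v'-v\rangle$. Hence $u$ is convex, and its change along coordinate $k$ is the integral of $x_k$.

Since the auction is online, $x_k$ depends only on $v_1,\dots,v_k$. Lowering the coordinates to $1$ in the order of arrival gives

$$u(v)=u(1,\dots,1)+\sum_ku_k(v_k),\qquad u_k(t)=\int_1^tx_k(1,\dots,1,s)\,ds.$$

Each $u_k$ is convex. Choose $t\in(1,U)$ at which all $u_k$ are differentiable; only countably many points are excluded. Then $x_k(v)=u_k'(t)$ whenever $v_k=t$, regardless of her other values.

The vector with all values equal to $t$ shows that $\sum_ku_k'(t)\le C$. So the $C$ smallest of these derivatives sum to at most $C/Q$. Give the corresponding jobs value $t$, and all others value $1$. The optimum is $tC$, while the auction obtains at most $tC/Q+C$. Letting $t\to U$ proves the bound. □

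## 7. CONCLUDING REMARKS

Utilization-based prices can be manipulated by a returning customer, however small she is. We have shown that, under demand quotas, exact truthfulness can be restored while essentially keeping the competitive ratio of the underlying curves, at an additive loss.

Several limitations remain. The threshold $\Delta$ is polylogarithmic but numerically large. The provider's profit is controlled only in expectation and up to the additive term. The proof also uses the fact that a job has the same value on every server. Whether a similar transformation exists for jobs with privately valued alternatives is open.

## APPENDIX

### A. PROOF OF THEOREM 1

Fix all coins, a customer $i\in B$, and the bids of the other customers. The tables that price $B$ depend only on bids of $A$. The tentative outcome of another customer in $B$ depends only on these tables and on her own bids and coins. Neither depends on the bids of $i$.

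Define the price that $i$ faces for profile $d$ at a given time as $\xi_i\pi^{\rho_i}$, or as $\infty$ if the test in step 5 fails. This price is independent of all her other bids and of her reported value. It is nondecreasing in $d$ by (6). It is nondecreasing in time, because tables and tentative loads only increase.

Let $\hat p_b$ be this price for the true profile and arrival time of job $b$. Any VM that can run $b$ costs at least $\hat p_b$, and unused VMs cost a nonnegative amount. So no strategy earns more than $\sum_b\max\{0,v_b-\hat p_b\}$, summed over her jobs. Truthful bidding earns exactly this amount, which is nonnegative.

When a bid of $i$ is confirmed, the other customers of $B$ hold at most $C_j/2-1$ of item $j$. By (1), $i$ holds at most $1$. Each side therefore uses at most half of each capacity.

Computing all $c_s^\ell$ takes $O(KRST)$ operations and dominates the other steps. □

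### B. PROOFS OF LEMMAS 1–3

Put $\tau=e^{-\varepsilon(q-1)}=M^{-20}$. Our parameters satisfy $2^{-q}\le\tau$, $1/\theta\le M^2$ and $1/\eta\le2M^5$.

PROOF OF LEMMA 1. Since $W^\ell\ge1$, we have $x_s^\ell\le(v/P_s^\ell)^q$, and so $x_s^1\le2^{-q}$. Also $P_s^{\ell+1}\ge(1-\eta)P_s^\ell$, and

$$(1-\eta)^{-q}\le\frac1{1-q\eta}\le1+\varepsilon\theta.$$

Thus $(v/P_s^\ell)^q$ grows by a factor of at most $1+\varepsilon\theta$ per round. With $W^{\ell+1}\ge e^{-\theta}W^\ell$, this gives $x_s^{\ell+1}\le e^{2\theta}x_s^\ell$. Because $Z^\ell=1+\sum_s(v/P_s^\ell)^q$, it also gives $Z^{\ell+1}/Z^\ell\le1+\varepsilon\theta z^\ell$.

Call round $\ell$ *lagging* if $W^\ell>Z^\ell$, and let $n$ be the number of lagging rounds. In each of them, $\ln W$ decreases by exactly $\theta$. In any other round $\ell\ge2$,

$$\ln W^\ell-\ln W^{\ell-1}\le\ln Z^\ell-\ln Z^{\ell-1}\le\varepsilon\theta z^{\ell-1}.$$

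Since $\ln W^K\ge0$ and $\ln W^1\le S2^{-q}$, summing gives

$$n\le\varepsilon\sum_\ell z^\ell+S\tau/\theta.$$

In a round that is not lagging, $\sum_sx_s^\ell=z^\ell$. Hence $\sum_{\ell,s}x_s^\ell\ge\sum_\ell z^\ell-n$, which proves the last claim. □

PROOF OF LEMMA 2. For a positive vector $P$, let

$$\pi(P)=\Big(\sum_sP_s^{-q}\Big)^{-1/q},\qquad G(P)=\int_{\pi(P)}^\infty\frac{v^q}{v^q+u^q}\,du.$$

The function $\pi$ is a multiple of a power mean with negative exponent, so it is concave. $G$ is a convex decreasing function of $\pi$, so it is convex in $P$. Its gradient at $P^\ell$ is $-g^\ell$, where

$$g_s^\ell=z^\ell(\pi^\ell/P_s^\ell)^{q+1},\qquad\langle g^\ell,P^\ell\rangle=z^\ell\pi^\ell.$$

By (6), $P^\ell-P^{\ell-1}=\frac\eta{1-\eta}(c^{\ell-1}-P^\ell)$. Convexity gives

$$G(P^{\ell-1})-G(P^\ell)\ge\frac\eta{1-\eta}\big(\langle g^\ell,c^{\ell-1}\rangle-z^\ell\pi^\ell\big).$$

We have $G\ge0$ and $G(P^1)\le\pi^1(v/\pi^1)^q\le2MS\tau$. Summing over $\ell$ yields

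$$\sum_{\ell=2}^K\langle g^\ell,c^{\ell-1}\rangle\le\sum_{\ell=2}^Kz^\ell\pi^\ell+2MS\tau/\eta.\tag{14}$$

Next we replace $g^\ell$ by $x^\ell$. From $W^\ell\ge Z^\ell$ we get $x_s^\ell\le z^\ell(\pi^\ell/P_s^\ell)^q$. If $P_s^\ell\le e^\varepsilon\pi^\ell$, this gives $x_s^\ell\le e^\varepsilon g_s^\ell$. Otherwise, put $m=\min\{v,\pi^\ell\}$. Since $z^\ell\le\min\{1,(v/\pi^\ell)^q\}$, we have $x_s^\ell\le(m/P_s^\ell)^q$, and so

$$x_s^\ell c_s^{\ell-1}\le x_s^\ell P_s^\ell/\eta\le m(m/P_s^\ell)^{q-1}/\eta\le M\tau/\eta.$$

Therefore

$$\langle x^\ell,c^{\ell-1}\rangle\le e^\varepsilon\langle g^\ell,c^{\ell-1}\rangle+MS\tau/\eta.\tag{15}$$

Finally, given $\rho_i=\ell$, the expected payment is at least $e^{-\varepsilon}z^\ell\pi^\ell-2M\tau$. If $\pi^\ell\le2M$, this follows from $\Pr[\xi_i<e^{-\varepsilon}]\le\tau$. If $\pi^\ell>2M$, it holds because $z^\ell\pi^\ell\le\pi^\ell(v/\pi^\ell)^q\le2M\tau$.

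Average this bound over $\ell$ and apply (14) and (15). The total error is at most $2M\tau+3MS\tau/\eta\le M^{-3}$. □

PROOF OF LEMMA 3. We have $\mathbb E\xi_i=\int_0^\infty(1+u^q)^{-1}du\le1+1/(q-1)\le e^\varepsilon$, and $\pi^\ell\le P_s^\ell$. Given $\rho_i=\ell$, the expected utility is thus at least $\max\{0,v-e^\varepsilon P_s^\ell\}$. We use the first term for $\ell\le K_0$ and the second for $\ell>K_0$.

When (6) is unrolled, each $c_s^{\ell'}$ has total weight at most $1$ in $\sum_\ell P_s^\ell$. Hence

$$\frac1K\sum_{\ell>K_0}P_s^\ell\le2M(1-\eta)^{K_0}+\bar c_s\le2M^{-4}+\bar c_s.$$

The lemma follows from $K_0\le\varepsilon K$. □

### C. PROOF OF COROLLARY 2

Put $\kappa=\alpha$ and $\hat U=2U/\eta=4q\alpha U/\varepsilon^2$. We have

$$\alpha_0(\hat U)\le\alpha_0(U)+O\big(\ln(4q\alpha/\varepsilon^2)\big).$$

So some $\alpha$ of the stated size satisfies $\alpha\ge\alpha_0(\hat U)$, after enlarging $M$ if necessary so that $M\ge\kappa$. We give curves on $[0,C_j]$ with $\varphi_j(C_j)\ge\hat U$, which yields the second part of (8). We extend them as constants beyond $C_j$, and drop the index $j$.

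*Superlinear costs.* Take the curve of [1], with $\hat U$ as its top-price parameter:

$$\varphi(y)=\begin{cases}f'(\delta y),&y\le C/\delta,\\ f'(C)e^{\vartheta(y-C/\delta)},&C/\delta<y\le C,\end{cases}$$

$$\delta=\max\{2,(1+\beta)^{1/\beta}\},\qquad\vartheta C=\max\Big\{\delta\beta,\ \frac\delta{\delta-1}\ln\frac{\hat U}{f'(C)}\Big\}.$$

Then $\varphi(C)\ge\hat U$. Lemmas 3 and 4 of [1] state that on $[0,C]$,

$$(\varphi-f')\,dy\ge\frac1{\alpha_0(\hat U)}\,df^*(\varphi),\qquad\varphi\ge(1+\beta)f'.$$

Integrating from $\varphi(0)=0$ gives (2) with $D_j=0$, and $f\le\Phi/(1+\beta)$. Since $2\le\delta\le e$, the elasticity $y\varphi'/\varphi$ is at most $\max\{\beta,\vartheta C\}\le\alpha$. This gives (3).

*Linear or zero costs.* For $f(y)=hy$, take $\varphi(y)=h+p_0e^{\alpha y/C}$. Then $\varphi(C)\ge\hat U$, and the elasticity is at most $\alpha$. Moreover,

$$\Phi(y)-f(y)=\frac{Cp_0}{\alpha}\big(e^{\alpha y/C}-1\big)=\frac{f^*(\varphi(y))-Cp_0}{\alpha},$$

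which is (2) with $D_j=Cp_0$. □
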